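# Tight parameterized inapproximability for the minimum majority problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum majority problem, we are given $A\in\{-1,1\}^{m\times n}$ and seek a smallest multiset of columns whose sum is positive in every row. Boosting finds a solution of size $(2+o(1))\,\mathrm{opt}^2\ln m$ in $\mathrm{poly}(m,n,\mathrm{opt})$ time.

We study randomized algorithms that may use $f(\mathrm{opt})\,\mathrm{poly}(m,n)$ time, for any computable $f$. Such an algorithm with guarantee $o(\mathrm{opt}^2)\log m$, or $f(\mathrm{opt})\,o(\log m)$, exists if and only if Clique has a randomized fixed-parameter algorithm. (Rates in $o(\cdot)$ are assumed computable.) The same equivalence holds for fitting the data with any polynomial-time evaluable classifier of $o(\mathrm{opt}^2)\log m\log n$ bits. Under the randomized Parameterized Inapproximability Hypothesis, even the constant 2 is optimal for majority votes. Our construction also shows that Set Cover has no fixed-parameter $o(\log m)$-approximation, unless Clique has a randomized fixed-parameter algorithm.

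## 1 Introduction

Given $A\in\{-1,1\}^{m\times n}$, the minimum majority problem asks for an $\mathbf x\in(\mathbb Z^+)^n$ with $A\mathbf x\ge\mathbf 1$ that minimizes $\sum_j x_j$. If rows are training examples and columns record which voters are correct, this is the problem of finding the smallest majority vote that fits the data. It is a basic form of ensemble compression [3].

Boosting gives a solution of value $O(\mathrm{opt}^2\log m)$ [9, 16], and Long [21] gives a direct proof of the bound $(2+o(1))\,\mathrm{opt}^2\ln m$. He asked whether this unusual guarantee is the best possible. As evidence, he showed that $r$ rounds of the Lovász-Schrijver or Sherali-Adams hierarchy can have value $k$ when the optimum is $\Omega((k/(r+1))^2\log m)$. He suggested that little can be gained without approaching the $n^{\mathrm{opt}}$ time of exhaustive search.

Integrality gaps constrain only particular relaxations. NP-hardness would not settle the comparison with exhaustive search either, since it would leave open an algorithm taking, say, $2^{\mathrm{opt}}\mathrm{poly}(m,n)$ time. The natural setting is parameterized complexity [6]. There, the standard assumption is that finding a $w$-clique is not fixed-parameter tractable (FPT), that is, $\mathrm{FPT}\ne\mathrm W[1]$. We use its randomized form.

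In this work, we prove an analogue of Long's theorem for all algorithms. For an absolute constant $C$ and every $k\ge w^C$, we reduce $w$-Clique to distinguishing
$$\mathrm{opt}\le k\qquad\text{from}\qquad \mathrm{opt}\ge \frac{k^2\ln m}{w^C}$$
(Theorem 7). Thus an algorithm that saves a factor $w^C$ over $k^2\ln m$ in time $f(k)(mn)^r$ finds $w$-cliques in $N$-vertex graphs in time $f'(k)N^{O(r)}$. In particular, unless Clique is FPT, no FPT algorithm improves either the factor $\mathrm{opt}^2$ or the factor $\log m$ by more than a constant.

We next drop the requirement that the output be a vote. The boosted vote can be written with $O(\mathrm{opt}^2\log m\log n)$ bits, while the best vote needs only $O(\mathrm{opt}\log n)$. Under the same assumption, no FPT algorithm fits the data with $o(\mathrm{opt}^2)\log m\log n$ bits, whether it outputs a circuit, a neural network or any other efficiently evaluable program (Theorem 9).

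Under the stronger Parameterized Inapproximability Hypothesis [20], no FPT algorithm finds a vote of size $(2-\epsilon)\,\mathrm{opt}^2\ln m$ (Theorem 12).

Finally, the assumption about Clique is necessary. If Clique is FPT, then for every computable $t$ an FPT algorithm finds a solution of value $\mathrm{opt}+(\log_2 m)/t(\mathrm{opt})$ (Theorem 15). So either boosting is optimal among FPT algorithms up to a constant factor, or it can be beaten enormously (Corollary 16).

All of our reductions are randomized, and none assumes the exponential time hypothesis. We do not prove that time $n^{\Omega(\mathrm{opt})}$ is needed. Even if $w$-Clique requires time $N^{\Omega(w)}$, Theorem 7 shows only that a guarantee of $\mathrm{opt}^{2-\epsilon}\log m$ requires time $n^{\mathrm{opt}^{\Omega(\epsilon)}}$.

**Other Related Work.** Lower bounds in terms of the margin, rather than the size of the best vote, appear in [9, 11]. The algorithm of [11] improves the logarithm when $m$ is close to $\mathrm{opt}^2$; our instances have much larger $m$. Hardness results for other sparse fitting problems are in [1, 8]. Hirahara [15] proved that finding a short consistent program is NP-hard under randomized reductions, with a subpolynomial gap.

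For Set Cover, $\ln m$ is the threshold for polynomial time [7]. Under $\mathrm{FPT}\neq\mathrm W[1]$, FPT algorithms with ratio $(\log m)^{o(1)}$ were ruled out in [17, 19]. Whether this can be strengthened to match the greedy algorithm is posed as an open question in [12]. Our warmup, Theorem 5, rules out ratio $o(\log m)$ under randomized reductions. We know of no earlier proof of this.

**Techniques.** Long's instances have independent entries with a small bias. We replace the independent noise with correlated noise that cancels exactly over a set of columns encoding a clique. When there is no clique, we need to show that no combination of $\Theta(\log m)$ columns comes close to cancelling it. The difficulty is that this number of columns is unbounded, while the intended solution has constant size.

We handle this with a constant number of hash functions that lose almost no information on any short list of inputs, that is, with lossless expanders. Their use for $\ell_1$ recovery of sparse vectors comes from [2]. Signed combinations of labels were introduced in [5], and Hair and Sahai [14] recently used lossless hashing to control them in NP-hardness proofs. Parameterized reductions using lists and codes appear in [13, 18]. To pass from votes to arbitrary programs, we follow Hirahara [15] in treating the features as shares of a secret label, and use the dense-source decomposition of [10].

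## 2 Preliminaries

Let $\mathrm{opt}(A)$ be the optimal value, or $\infty$ if there is no solution. An *FPT algorithm* is a randomized algorithm that succeeds with probability at least $2/3$ in time $f(k)$ times a polynomial in the input size, where $k$ is the parameter and $f$ is computable. For the minimum majority problem, the algorithm is given $k\ge\mathrm{opt}(A)$. We assume $m\ge3$, $n\ge2$ and $w\ge 2$.

In each reduction, $N$ is the number of vertices or the size of the domain, and the other parameters are fixed while $N\to\infty$. *With high probability* means with probability $1-o(1)$. The exponent in $\mathrm{poly}(N)$ never depends on $w$ or $k$. The thresholds beyond which $N$ is large enough are computable, so padding turns each construction into an FPT reduction.

We write $\|\cdot\|$ for the $\ell_1$ norm and $d_{TV}$ for total variation distance. For $\pi:X\to Y$ and $\mathbf x\in\mathbb R^X$, let $(\pi_*\mathbf x)(y)=\sum_{a:\pi(a)=y}x(a)$. This operation preserves the sum of the entries and does not increase the norm.

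**Definition 1** *Maps $H_1,\dots,H_d:X\to Y$ are $(t,\epsilon)$-decodable if, for every nonempty $L\subseteq X$ with $|L|\le t$, there are maps $D_\sigma:Y\to L$ such that each $u\in L$ satisfies $D_\sigma(H_\sigma(u))=u$ for all but at most $\epsilon d$ seeds $\sigma$.*

**Lemma 2** *Fix $b\ge1$, $d$, $\epsilon$ and $\epsilon'$ such that $\epsilon d$ is an integer, $\epsilon d\ge4b$ and $\epsilon+\epsilon'\le1$. Suppose that $|X|\le M^b$ and that $P_1,\dots,P_d:X\to Z$ are $(\sqrt M,\epsilon')$-decodable. Let $H_1,\dots,H_d:Z\to[M]$ be independent uniformly random functions. With probability tending to 1 as $M\to\infty$, the maps $H_\sigma\circ P_\sigma$ are $(\sqrt M,\epsilon+\epsilon')$-decodable.*

**Proof:** For $U\subseteq X$ of size $j\le\sqrt M$, let
$$\mathrm{loss}(U)=\sum_\sigma\big(|P_\sigma(U)|-|H_\sigma(P_\sigma(U))|\big).$$
Reveal the at most $dj$ relevant hash values one at a time. Each repeats an earlier value for the same seed with conditional probability at most $M^{-1/2}$. Hence
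$$\mathbf{Pr}(\mathrm{loss}(U)\ge\epsilon dj)\le 2^{dj}M^{-\epsilon dj/2}\le(2^dM^{-2b})^j.$$
There are at most $M^{bj}$ such sets. So, with probability tending to 1, every $U$ of size at most $\sqrt M$ has $\mathrm{loss}(U)\le\epsilon d|U|$.

Fix $L$ and decoders $D'_\sigma$ for the maps $P_\sigma$. Call $\sigma$ *eligible* for $u\in L$ if $D'_\sigma(P_\sigma(u))=u$, and let $e(u)\ge(1-\epsilon')d$ count the eligible seeds. Join $u$ to $(\sigma,H_\sigma(P_\sigma(u)))$ for each eligible $\sigma$. Each $P_\sigma$ is injective on the elements for which $\sigma$ is eligible, so any $U\subseteq L$ has at least $\sum_{u\in U}e(u)-\mathrm{loss}(U)$ neighbors. By Hall's theorem, each $u$ can be given $e(u)-\epsilon d$ neighbors of its own. Let $D_\sigma(y)$ be the owner of $(\sigma,y)$ if it has one, and any element of $L$ otherwise. ∎

Our reductions pass through the following objects. A *system* is a multigraph without loops. Each node $v$ has a finite label set $X_v$. Each edge $e=(u,v)$ has maps $\pi_{e,u}$ and $\pi_{e,v}$ from $X_u$ and $X_v$ to a common set $\Gamma_e$. The system is *satisfiable* if the nodes can be labeled so that the two maps agree on every edge. Its *size* $s$ is the number of nodes plus the number of edges.

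The *matrix* $B$ of a system has a column for each pair $(v,a)$ with $a\in X_v$, and a row for each pair $(e,\gamma)$ with $\gamma\in\Gamma_e$. For $\mathbf x=(\mathbf x_v)_v$, the block of $B\mathbf x$ for $e=(u,v)$ is
$$(\pi_{e,u})_*\mathbf x_u-(\pi_{e,v})_*\mathbf x_v.$$
Each column has fewer than $s$ nonzero entries, all equal to $\pm1$. The columns of a satisfying labeling sum to zero.

Call the sum of the entries of $\mathbf x_v$ the *mass* of $v$. In a connected system, any two masses differ by at most $\|B\mathbf x\|$.

**Definition 3** *A system is sound if $\sum_i x_i\le s^2\|B\mathbf x\|$ for every $\mathbf x\ge\mathbf 0$ with at most $\ln^2N$ nonzero entries. It is strongly sound if this holds without the condition $\mathbf x\ge\mathbf 0$.*

**Lemma 4** *Let $S$ be a set of at most $\ln^2N$ columns of a sound system. There is a vector $\mathbf h$ with $\|\mathbf h\|_\infty\le s^2$, supported on the at most $s|S|$ rows that meet $S$, such that $(B^T\mathbf h)_i\ge1$ for all $i\in S$. If the system is strongly sound, we may require $(B^T\mathbf h)_i=1$ for all $i\in S$.*

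**Proof:** Let $\mathbf x$ range over probability vectors on $S$. By the minimax theorem,
$$\max_{\|\mathbf h\|_\infty\le s^2}\ \min_{i\in S}\,(B^T\mathbf h)_i=\min_{\mathbf x}\,s^2\|B\mathbf x\|\ge1.$$
In the strongly sound case, $B\mathbf x\mapsto\sum_ix_i$ is a well-defined linear functional of norm at most $s^2$ on $B(\mathbb R^S)$. Let $\mathbf h$ represent its Hahn-Banach extension. In both cases, the entries in rows that do not meet $S$ may be set to zero. ∎

## 3 A gap for set cover

We begin with Set Cover, which isolates the factor $\log m$.

**Theorem 5** *There are a constant $C$ and a randomized $\mathrm{poly}(N)$-time algorithm that maps an $N$-vertex graph $G$ and a number $w$ to a Set Cover instance with $m=N$ elements, such that the following hold for large $N$.*

- *If $G$ has a $w$-clique, there is a cover of size at most $w^C$.*
- *Otherwise, with high probability, every cover has size at least $(\ln m)/w^C$.*

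Consequently, an FPT algorithm that finds covers of size $f(k)\,o(\log m)$, whenever one of size $k$ exists, gives an FPT algorithm for Clique.

### 3.1 Setup

By adding vertices adjacent to all others, we may assume that $w$ is a power of two. This at most doubles $w$. A *block* is an interval in the complete binary tree over $[w]$. A block $J$ with $|J|\ge2$ has halves $J_0$ and $J_1$.

Let $d=4w^5$. For each $\sigma\in[d]$ we build a hash tree [22]. Choose independent random functions $H_{\sigma,J}:[N]^2\to[N]$. Define $F_{\sigma,J}:[N]^J\to[N]$ to be the identity if $|J|=1$, and otherwise
$$F_{\sigma,J}(a)=H_{\sigma,J}\big(F_{\sigma,J_0}(a_{J_0}),F_{\sigma,J_1}(a_{J_1})\big).$$
Apply Lemma 2 up the tree, with $M=N$, $b=w$ and $\epsilon=w^{-4}$. The errors of the two halves add, so block $J$ has error $(|J|-1)w^{-4}$. Thus, with high probability, every family $(F_{\sigma,J})_\sigma$ is $(\sqrt N,w^{-3})$-decodable.

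The *tree system* has a node $(J,c,\sigma,\tau)$ for each block $J$ with $|J|\ge2$, each two-element set $c\subseteq[w]$, and each $\sigma,\tau\in[d]$. Its labels are tuples $(p_0,p_1,q_0,q_1,b)\in[N]^4\times[N]^{c\cap J}$. The label *intended* for $a\in[N]^w$ is
$$p_t=F_{\sigma,J_t}(a_{J_t}),\qquad q_t=F_{\tau,J_t}(a_{J_t}),\qquad b=a_{c\cap J}.$$
If $|J|=2$, we allow only labels that are intended for some $a$. If $J=[w]$, we allow only labels in which $b$ is an edge of $G$.

There is also a *hub* $(J,\sigma)$, with label set $[N]^2$, for each such $J$ and $\sigma$. The edges impose the following conditions on the label of $(J,c,\sigma,\tau)$.

- If $|J_t|\ge2$ and the child $(J_t,c,\sigma,\tau)$ has label $(p'_0,p'_1,q'_0,q'_1,b')$, then
$$(p_t,q_t,b_{c\cap J_t})=\big(H_{\sigma,J_t}(p'_0,p'_1),\,H_{\tau,J_t}(q'_0,q'_1),\,b'\big).$$
- The pair $(p_0,p_1)$ equals the label of the hub $(J,\sigma)$.
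- The pair $(q_0,q_1)$ equals the label of the hub $(J,\tau)$.

The system is connected, its size satisfies $d^2\le s\le48w^{13}$, and its matrix has size $\mathrm{poly}(N)$. If $a$ lists the vertices of a clique, its intended labels extend to a satisfying labeling.

### 3.2 Soundness

**Lemma 6** *If $G$ has no $w$-clique, then with high probability the tree system is sound.*

**Proof:** Assume that the hash families are decodable. Let $\mathbf x\ge\mathbf 0$ be nonzero with at most $\ln^2N$ nonzero entries, scaled so that the largest mass is 1. Put $\eta=\|B\mathbf x\|$. Since $\sum_ix_i\le s$ and $2w^4\le s$, it suffices to show that $\eta>1/(2w^4)$.

Suppose not. Rescale each $\mathbf x_v$ to a probability distribution, which changes it by at most $\eta$ in norm. On every edge, the two projected distributions are now within total variation distance $3\eta/2\le w^{-4}$.

Fix $(c,\sigma,\tau)$. The nodes $(J,c,\sigma,\tau)$ form a tree with $w-2$ edges. Sample their labels from the root down, using optimal couplings, so that each node $v$ has law $\mathbf x_v$ and each tree edge is violated with probability at most $w^{-4}$. Let $a\in[N]^w$ be the string read from the nodes with $|J|=2$, and let $\mu^J_{c,\sigma,\tau}$ be the law of $a_J$. Except with probability $(w-2)w^{-4}$, all the sampled labels are the ones intended for $a$.

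For all $(c,\sigma,\tau)$, the entries of $a$ lie in one set $L$ of at most $2\ln^2N$ symbols. Since $|L|^w\le\sqrt N$, we may fix decoders $D_{\sigma,J}$ for the lists $L^J$. Let $\nu_{J,\sigma}$ be the image of the distribution at the hub $(J,\sigma)$ under $(D_{\sigma,J_0},D_{\sigma,J_1})$. It is a distribution on $L^J$.

Now choose $c,\sigma,\tau$ uniformly and independently. Let $\beta_J$ be the larger of the probabilities that $a_J$ is decoded incorrectly under $\sigma$ and under $\tau$. For singletons we may take $\beta_J=0$.

Decoding $(q_0,q_1)$ at the node for $J$ gives $a_J$, unless a tree edge is violated or one half is decoded incorrectly. The law of $(q_0,q_1)$ is within $w^{-4}$ of that of the hub $(J,\tau)$. Therefore
$$\mathbf E\,d_{TV}(\mu^J_{c,\sigma,\tau},\nu_{J,\tau})\le\beta_{J_0}+\beta_{J_1}+w^{-3},\tag{1}$$
and the same bound holds with $\nu_{J,\sigma}$.

The distribution $\nu_{J,\tau}$ does not depend on $\sigma$. So a string drawn from it is decoded incorrectly under $\sigma$ with probability at most $w^{-3}$. The same is true with the seeds exchanged. By (1),
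$$\beta_J\le\beta_{J_0}+\beta_{J_1}+2w^{-3},$$
and induction gives $\beta_J\le2(|J|-1)w^{-3}$.

Under $\mu^{[w]}_{c,\sigma,\tau}$, the pair $a_c$ fails to be an edge of $G$ with probability at most $w^{-3}$. Apply (1) at the root. If $a\sim\nu_{[w],\sigma}$ and $c$ is chosen independently, then $a_c$ fails to be an edge with probability at most
$$2(w-2)w^{-3}+2w^{-3}<2/w^2.$$
But $G$ has no $w$-clique, so for every $a$ this probability is at least $1/\binom w2>2/w^2$, a contradiction. ∎

### 3.3 Putting it together

**Proof (of Theorem 5):** The sets are the columns of the tree system. Each of the $N$ elements is an independent vector $\mathbf g$, indexed by the rows of $B$, with independent entries uniform on $\{-s^3,\dots,s^3\}$. Column $i$ covers $\mathbf g$ if $(B^T\mathbf g)_i\ge0$. The at most $s$ columns of a satisfying labeling sum to zero, so they cover every element.

Suppose that the system is sound. Let $T=\lfloor\ln N/(2s\ln(2s^3+1))\rfloor$, let $|S|\le T$, and take $\mathbf h$ from Lemma 4. Round each entry of $-s\mathbf h$ to the nearest integer, obtaining $\mathbf g^*$. Then $(B^T\mathbf g^*)_i\le-s+s/2<0$ for all $i\in S$.

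A random element agrees with $\mathbf g^*$ on the rows meeting $S$ with probability at least $(2s^3+1)^{-sT}\ge N^{-1/2}$, and it is then uncovered. So $S$ is a cover with probability at most $e^{-\sqrt N}$. There are only $e^{O(\ln^2N)}$ choices of $S$. ∎

## 4 A gap for the minimum majority problem

**Theorem 7** *There are a constant $C$ and a randomized $\mathrm{poly}(N)$-time algorithm that maps an $N$-vertex graph $G$ and numbers $w$ and $k\ge w^C$ to a matrix $A\in\{-1,1\}^{m\times n}$ with $m=N$, such that the following hold for large $N$.*

- *If $G$ has a $w$-clique, then $\mathrm{opt}(A)\le k$.*
- *Otherwise, with high probability, $\mathrm{opt}(A)\ge k^2(\ln m)/w^C$.*

### 4.1 Setup

Take any system of size $s$ without isolated nodes, and let $k\ge16s^4$. Put $R=\lfloor k/s\rfloor$ and $\theta=2s/R\le4s^2/k$.

To generate an example, choose a label $y\in\{-1,1\}$ uniformly. Choose a vector $\mathbf g$ whose entries are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let
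$$\boldsymbol\phi=B^T\mathbf g+y\theta\mathbf 1.$$
Column $i$ is given $R$ voters. The $r$th votes $1$ if $\phi_i\ge-s+(2r-1)s/R$, and $-1$ otherwise. Let $V(\boldsymbol\phi)$ be the vector of all the votes. It is nondecreasing in $\boldsymbol\phi$. Since $|\phi_i|\le s$, the votes of column $i$ sum to within 1 of $R\phi_i/s$.

Suppose that the system is satisfiable and has $s'$ nodes. The columns of a satisfying labeling have $Rs'\le k$ voters in total, and their values $\phi_i$ sum to $s'y\theta$. So $y$ times the sum of these votes is at least $2s'-s'\ge1$. Thus one majority of at most $k$ voters is correct on every example.

In an implementation, $\mathbf g$ is sampled to precision $2^{-N}$. The previous paragraph is unaffected. Each $\phi_i$ has density at most 1, so this changes the law of $\mathrm{poly}(N)$ examples by $o(1)$ in total variation.

### 4.2 The hit probability

Let
$$T=\left\lfloor\frac{k^2\ln N}{3200\,s^9}\right\rfloor,\qquad p_0=\frac{N^{-1/10}}4.$$
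For large $N$ we have $1\le T\le\ln^2N$.

**Lemma 8** *(a) If the system is sound, every $\mathbf x\ge\mathbf 0$ supported on at most $T$ voters has $\mathbf{Pr}(y\,\mathbf x\cdot V(\boldsymbol\phi)\le0)\ge p_0$.*

*(b) If it is strongly sound, every rule, possibly randomized, that predicts $y$ from a fixed set of at most $T$ voters errs with probability at least $p_0$.*

**Proof:** Let $S$ be the set of columns to which the voters belong, and take $\mathbf h$ from Lemma 4. We first show that every rule for predicting $y$ from $\mathbf g'=\mathbf g+y\theta\mathbf h$ errs with probability at least $p_0$.

Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$, and $\psi(t)=0$ elsewhere. Then $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/4$, so
$$\int\psi(t+u)\psi(t-u)\,dt=1-\tfrac12\int(\psi(t+u)-\psi(t-u))^2dt\ge1-\frac{\pi^2u^2}2.$$
For $|u|\le1/4$, this is at least $e^{-10u^2}$.

At most $sT$ entries of $\theta\mathbf h$ are nonzero, and each has magnitude at most $4s^4/k\le1/4$. So the conditional densities $f_+$ and $f_-$ of $\mathbf g'$ given $y$ satisfy $\int\sqrt{f_+f_-}\ge\exp(-160s^9T/k^2)$. By Cauchy-Schwarz, the error of any rule is at least
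$$\frac12\int\min(f_+,f_-)\ge\frac14\Big(\int\sqrt{f_+f_-}\Big)^2\ge p_0.$$

In case (b), $\boldsymbol\phi$ agrees with $B^T\mathbf g'$ on $S$. The given votes are therefore a function of $\mathbf g'$, and the claim follows.

In case (a), $y\phi_i\le y(B^T\mathbf g')_i$ for all $i\in S$. By monotonicity,
$$y\,\mathbf x\cdot V(\boldsymbol\phi)\le y\,\mathbf x\cdot V(B^T\mathbf g').$$
The right side is nonpositive whenever the rule $\mathrm{sign}(\mathbf x\cdot V(B^T\mathbf g'))$ errs. ∎

### 4.3 Putting it together

**Proof (of Theorem 7):** Use the tree system, and choose $C$ so that $w^C\ge3200s^9$. Let the rows of $A$ be $N$ independent copies of $yV(\boldsymbol\phi)$. If $G$ has a $w$-clique, then $\mathrm{opt}(A)\le k$ by Section 4.1.

Otherwise, by Lemmas 6 and 8(a), each integer vector of value at most $T$ is feasible with probability at most $\exp(-N^{9/10}/4)$. There are at most $(n+1)^T=e^{O(\ln^2N)}$ such vectors. So, with high probability, $\mathrm{opt}(A)\ge T+1$. ∎

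## 5 A gap for arbitrary classifiers

### 5.1 Definition of representations and statement of gap theorem

A *training set* consists of examples $(\mathbf z_t,y_t)\in\{-1,1\}^n\times\{-1,1\}$ for $t\in[m]$. Its matrix $A$ has rows $y_t\mathbf z_t$.

A *representation* is any rule that assigns a classifier $\{-1,1\}^n\to\{-1,1\}$ to each bit string, given $n$, $m$ and $k$. A string *fits* the training set if its classifier is correct on every example.

**Theorem 9** *There are a constant $C$ and a randomized $\mathrm{poly}(N)$-time algorithm that maps an $N$-vertex graph $G$ and numbers $w$ and $k\ge w^{Cw}$ to a training set with $m=N$, such that the following hold for large $N$ and every fixed representation.*

- *If $G$ has a $w$-clique, then $\mathrm{opt}(A)\le k$.*
- *Otherwise, with high probability, every string that fits the training set has length at least $k^2(\ln m)(\log_2n)/w^{Cw}$.*

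### 5.2 Setup

A general classifier can subtract features, so we need strong soundness. We obtain it from a second system, which is also used in Section 6.

A *CSP* has $w$ variables with domain $[N]$, and a list of constraints. Constraint $c$ consists of a set $I_c\subseteq[w]$ and a set $Y_c\subseteq[N]^{I_c}$ of allowed assignments. Clique is the CSP with one adjacency constraint for each pair of variables.

Let $1/\epsilon$ be an integer, and put $d=4w/\epsilon$ and $M=\lceil N^{1/w}\rceil$. Choose random functions $H_1,\dots,H_d:[N]\to[M]$. By Lemma 2, with each $P_\sigma$ the identity, they are $(\sqrt M,\epsilon)$-decodable with high probability. The *product system* is defined as follows.

- There is a *left* node for each $\sigma\in[d]^w$, with label set $[M]^w$.
- There is a *right* node $(c,\tau)$ for each constraint $c$ and each $\tau\in[d]^{[w]\setminus I_c}$, with label set $Y_c\times[M]^{[w]\setminus I_c}$.
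- For each $c$ and $\sigma$, an edge $(c,\sigma)$ joins $\sigma$ to $(c,\sigma_{[w]\setminus I_c})$. Its left map is the identity. Its right map $\pi_{c,\sigma}$ applies $H_{\sigma_i}$ to coordinate $i$ for each $i\in I_c$, and leaves the other coordinates unchanged.

A satisfying assignment $a$ gives a satisfying labeling, in which $\sigma$ receives $(H_{\sigma_i}(a_i))_{i\in[w]}$. Since $M^w\le2^wN$, the matrix has size $\mathrm{poly}(N)$ when the sets $I_c$ have bounded size.

**Lemma 10** *If $G$ has no $w$-clique, then with high probability its product system with $\epsilon=1/4$ is strongly sound.*

**Proof:** Let $\mathbf x$ have at most $\ln^2N$ nonzero entries, and put $\eta=\|B\mathbf x\|$. Choose a nonempty $L\subseteq[N]$, with $|L|\le\sqrt M$, that contains every unhashed value appearing in the support of $\mathbf x$. Fix decoders $D_1,\dots,D_d$ for $L$.

The operator $W=\mathbf E_{j\in[d]}(D_j\circ H_j)_*$ on $\mathbb R^L$ preserves sums. It is within $1/2$ of the identity in the $\ell_1$ operator norm. So the maps
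$$U_j=W^{-1}(D_j)_*:\mathbb R^{[M]}\to\mathbb R^L$$
preserve sums and have norm at most 2. Moreover, $\mathbf E_jU_j(H_j)_*$ is the identity on $\mathbb R^L$.

Write $U_\sigma=U_{\sigma_1}\otimes\dots\otimes U_{\sigma_w}$, and define vectors in $\mathbb R^{L^w}$ by
$$\mu=\mathbf E_\sigma U_\sigma\mathbf x_\sigma,\qquad \mu_c=\mathbf E_\sigma U_\sigma(\pi_{c,\sigma})_*\mathbf x_{(c,\sigma_{[w]\setminus I_c})}.$$
Then $\sum_c\|\mu-\mu_c\|\le2^wd^{-w}\eta\le\eta$.

In $\mu_c$, average first over the seeds $\sigma_i$ with $i\in I_c$. The right node does not depend on them, so this applies the identity to the coordinates in $I_c$. Thus $\mu_c$ vanishes on every assignment that violates $c$. Every assignment violates some constraint, so
$$\|\mu\|\le\sum_c\|\mu-\mu_c\|\le\eta.$$

The entries of $\mu$ sum to the average mass of the left nodes. The system is connected, so every mass is at most $2\eta$. Hence $\sum_ix_i\le2s\eta\le s^2\eta$. ∎

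### 5.3 A hiding lemma

Apply Section 4.1 to a strongly sound system. Let $(V,y)$ be the resulting example, and let $n_0$ be the number of voters. Lemma 8(b) says that a good classifier must read many voters. A short program could do that, so we make each voter expensive to locate.

Let $\ell=n_0^2N$ and $n=n_0\ell$. For $\mathbf p\in[\ell]^{n_0}$, generate $Z\in\{-1,1\}^{n_0\times\ell}$ by setting $Z_{i,p_i}=V_i$ and filling the other entries with independent uniform signs. Let $\mathrm{err}_{\mathbf p}(\Phi)=\mathbf{Pr}(\Phi(Z)\ne y)$.

**Lemma 11** *For large $N$ and any classifier $\Phi$, at most a fraction $\ell^{-T/2}$ of the vectors $\mathbf p$ have $\mathrm{err}_{\mathbf p}(\Phi)<p_0/2$.*

**Proof:** Suppose otherwise, and let $\mathbf p$ be uniform over these vectors. Choose a maximal set $I$ for which some $\alpha$ has $\mathbf{Pr}(\mathbf p_I=\alpha)\ge\ell^{-|I|/2}$. This probability is at most $\ell^{T/2-|I|}$, so $|I|\le T$.

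Condition on $\mathbf p_I=\alpha$. By maximality, for each $J$ disjoint from $I$, every value of $\mathbf p_J$ now has probability at most $\ell^{-|J|/2}$.

Given $(V,y)$, the density of $Z$ with respect to the uniform distribution is
$$\rho(Z)\prod_{i\in I}(1+V_iZ_{i,\alpha_i}),\qquad\text{where}\quad\rho(Z)=\mathbf E_{\mathbf p}\prod_{i\notin I}(1+V_iZ_{i,p_i}).$$
The factor $\rho$ depends only on the rows outside $I$. Let $\mathbf p'$ be an independent copy of $\mathbf p$. For uniform $Z$, we have $\mathbf E\rho=1$ and
$$\mathbf E\rho^2=\mathbf E\,2^{|\{i\notin I:\,p_i=p'_i\}|}=\sum_{J:\,J\cap I=\emptyset}\mathbf{Pr}(\mathbf p_J=\mathbf p'_J)\le(1+\ell^{-1/2})^{n_0}\le e^{1/\sqrt N}.$$
So replacing $\rho$ by 1 changes the law of $(Z,y)$ by at most $N^{-1/4}$ in total variation.

After this replacement, $Z$ is generated from $V_I$ and independent coins. By Lemma 8(b), $\Phi$ then errs with probability at least $p_0$. Thus $\mathbf E_{\mathbf p}\,\mathrm{err}_{\mathbf p}(\Phi)\ge p_0-N^{-1/4}\ge p_0/2$, a contradiction. ∎

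### 5.4 Putting it together

**Proof (of Theorem 9):** Use the system of Lemma 10, which has size $s\le3w^2(16w)^w$. Choose $C$ so that $w^{Cw}\ge20000s^9$. Draw $\mathbf p$ uniformly, and then draw $N$ independent examples $(Z,y)$ using this $\mathbf p$. The voters are among the features, so a $w$-clique gives $\mathrm{opt}(A)\le k$.

Suppose that there is no $w$-clique. At most $2\ell^{T/3}$ strings have length at most $(T/3)\log_2\ell$. By Lemma 11, with high probability all their classifiers have error at least $p_0/2$. Each then fits the training set with probability at most $\exp(-N^{9/10}/8)$. Since $2\ell^{T/3}=e^{O(\ln^2N)}$, with high probability none fits.

Finally, $\ell\ge n^{2/3}$. So, for large $N$,
$$\frac T3\log_2\ell\ge\frac{k^2(\ln m)(\log_2n)}{20000\,s^9}.\qquad∎$$

## 6 The leading constant

### 6.1 Definition of the hypothesis and statement of gap theorem

Consider CSPs in which every constraint involves two variables, with at most one constraint for each pair. Call such a CSP *$\gamma$-far* if every assignment violates at least a fraction $\gamma$ of the constraints.

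We use the Parameterized Inapproximability Hypothesis [20] in the following form: for some $\gamma>0$, no (randomized) FPT algorithm with parameter $w$ distinguishes satisfiable CSPs from $\gamma$-far ones.

**Theorem 12** *For all $\epsilon,\gamma>0$, there is a randomized $\mathrm{poly}(N)$-time algorithm that maps such a CSP to a matrix $A$ with $m=N$ rows and a number $k$, bounded by a computable function of $w$, such that the following hold for large $N$.*

- *If the CSP is satisfiable, then $\mathrm{opt}(A)\le k$.*
- *If it is $\gamma$-far, then with high probability $\mathrm{opt}(A)>(2-\epsilon)k^2\ln m$.*

### 6.2 Setup

Choose a small $\delta\le1/10$ such that $1/\delta$ is an integer, and choose $t$ with $(1-\gamma)^t\le\delta$. Replace the constraints by the conjunctions of all their $t$-tuples. Each new constraint involves at most $2t$ variables. In the $\gamma$-far case, no assignment satisfies more than a fraction $\delta$ of them.

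Form the product system with decoding error $\delta/(2t)$. Let $E\ge1/\delta$ be its number of edges, and let $k=2E+1$.

Give each node as many *slots* as it has edges. A *pairing* chooses, at each node, a bijection between its slots and its edges. The matrix $A$ has a column $(u,a)$ for each slot $u$ and each label $a$ of its node, and one more column $\star$.

To generate a row, choose a uniformly random pairing, a uniformly random $e^*$ from among the edges and $\star$, and independent uniform signs $g_{e,z}$ for all edges $e$ and all $z\in[M]^w$.

- If slot $u$ is paired with $e\ne e^*$, column $(u,a)$ gets $g_{e,a}$ for a left slot and $-g_{e,\pi_e(a)}$ for a right slot.
- If slot $u$ is paired with $e^*$, column $(u,a)$ gets $1$.
- Column $\star$ gets $1$ if $e^*=\star$, and $-1$ otherwise.

Given a satisfying labeling, take its label in each of the $2E$ slots, together with $\star$. These $k$ columns sum to exactly 1 in every row.

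### 6.3 The hit probability

**Lemma 13** *Let $\mathbf z$ be a nonzero integer vector, let $\mathbf g$ be a vector of independent uniform signs, and let $0<\kappa\le\delta\le1/10$. Then*
$$\mathbf{Pr}(\mathbf g\cdot\mathbf z\ge\kappa\|\mathbf z\|)\ge(\delta\kappa)^{1+1/\delta}\exp\big(-(1+\delta)^4\kappa^2\|\mathbf z\|/2\big).$$

**Proof:** We may assume that all entries of $\mathbf z$ are positive, so there are at most $\|\mathbf z\|$ of them. Let $P$ be the law of $\mathbf g$, and let $\mathcal E$ be the event in question. Let $Q$ be the law of independent signs with mean $\lambda=(1+\delta)\kappa$. Since $\mathbf g\cdot\mathbf z\le\|\mathbf z\|$ and $\mathbf E_Q\,\mathbf g\cdot\mathbf z=\lambda\|\mathbf z\|$, we have $Q(\mathcal E)\ge\lambda-\kappa=\delta\kappa$.

Let $\alpha=1+\delta$. Since $0\le\binom\alpha{2j}\le\binom\alpha2$ for $j\ge1$,
$$\frac{(1+\lambda)^\alpha+(1-\lambda)^\alpha}2\le1+\frac{\alpha\delta\lambda^2}{2(1-\lambda^2)}\le\exp\big(\delta(1+\delta)^4\kappa^2/2\big).$$
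Thus $\mathbf E_P(dQ/dP)^\alpha\le\exp(\delta(1+\delta)^4\kappa^2\|\mathbf z\|/2)$. Hölder's inequality gives $Q(\mathcal E)^\alpha\le P(\mathcal E)^\delta\,\mathbf E_P(dQ/dP)^\alpha$, and the claim follows. ∎

Let $\kappa=1/(2E(1-4\delta))$, which is at most $\delta$.

**Lemma 14** *Suppose that the CSP is $\gamma$-far and the hash functions are decodable. There is a $c_0>0$, independent of $N$, such that any $\mathbf x\in(\mathbb Z^+)^n$ of value $T$, with $1\le T\le\ln^2N$, violates a random row with probability at least $c_0\exp(-(1+\delta)^4\kappa^2T/2)$.*

**Proof:** Fix decoders for a list containing the unhashed values in the support of $\mathbf x$. For an edge $e=(c,\sigma)$, let $Z_e$ be the set of $z\in[M]^w$ whose decoding $(D_{\sigma_i}(z_i))_i$ satisfies $c$.

If $e$ is paired with the left slot $u$ and the right slot $v$, put $\mathbf z_e=\mathbf x_u-(\pi_e)_*\mathbf x_v$. Summing separately over $Z_e$ and its complement gives
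$$\|\mathbf z_e\|\ge\|\mathbf x_u\|+\|\mathbf x_v\|-2\,\mathbf x_u(Z_e)-2\,\big((\pi_e)_*\mathbf x_v\big)(\overline{Z_e}).$$

Consider a random pairing. For a fixed left slot, $c$ is uniform, and the decoding of a label does not depend on $c$. So each label lies in $Z_e$ with probability at most $\delta$. For a fixed right slot, $\sigma_{I_c}$ is uniform. A label is mapped outside $Z_e$ only if one of its at most $2t$ unhashed values is decoded incorrectly, which has probability at most $\delta$. Hence some pairing has
$$\sum_e\|\mathbf z_e\|\ge(1-2\delta)(T-x_\star).$$

Fix this pairing. Let $e_0$ be the edge whose two slots have the least total weight, and call that weight $\omega$. Then $\omega\le T/E\le\delta T$. The inner product of the row with $\mathbf x$ is a *bias* plus $\sum_{e\ne e^*}\mathbf g_e\cdot\mathbf z_e$. The bias is $x_\star$ if $e^*=\star$, and $\omega-x_\star$ if $e^*=e_0$.

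If $x_\star\ge\omega$, take $e^*=e_0$. The bias is nonpositive, so the row is violated with probability at least $1/2$.

Otherwise $x_\star<\delta T$, and one of the two choices of $e^*$ has bias at most $\omega/2\le T/(2E)$. For that choice, $\mathbf z=(\mathbf z_e)_{e\ne e^*}$ satisfies
$$T\ge\|\mathbf z\|\ge(1-2\delta)(1-\delta)T-\delta T\ge(1-4\delta)T.$$
The bias is therefore at most $\kappa\|\mathbf z\|$, and Lemma 13 applies to $-\mathbf z$.

In both cases, the chosen pairing and $e^*$ occur with a probability that is independent of $N$. ∎

### 6.4 Putting it together

**Proof (of Theorem 12):** Draw $N$ independent rows. Section 6.2 handles the satisfiable case. In the $\gamma$-far case, let
$$T^*=\frac{2(1-\delta)\ln N}{(1+\delta)^4\kappa^2}=\frac{2(1-\delta)(1-4\delta)^2}{(1+\delta)^4}\,(k-1)^2\ln m.$$
By Lemma 14, each vector of value at most $T^*$ is feasible with probability at most $\exp(-c_0N^\delta)$. There are $e^{O(\ln^2N)}$ such vectors, so with high probability $\mathrm{opt}(A)>T^*$. Since $k\ge2/\delta$, we have $T^*\ge(2-\epsilon)k^2\ln m$ once $\delta$ is small enough. ∎

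## 7 A converse

The following algorithm combines the exponential potential used in [21] with sampling and reweighting in the style of Clarkson [4].

**Theorem 15** *Suppose that Clique has an FPT algorithm. Then there is an FPT algorithm, with positive integer parameters $k$ and $t$, that finds a solution of value at most $k+(\log_2m)/t$ whenever $\mathrm{opt}(A)\le k$.*

**Proof:** Let $\lambda=2^{kt+1}$, $\epsilon=\lambda^{-k-1}$ and $b=\lceil\log_2(10m(n+1))\rceil$. Start with $\mathbf x=\mathbf 0$. Give row $i$ the weight $\lambda^{-(A\mathbf x)_i}$, and call the total weight the *potential*. Repeat the following for $\lfloor(\log_2m)/(kt)\rfloor+1$ rounds.

- Sample $(k+1)b/\epsilon$ rows independently, in proportion to their weights.
- Find a vector $\mathbf x'\in(\mathbb Z^+)^n$ of value at most $k$ that satisfies the sampled rows.
- Add $\mathbf x'$ to $\mathbf x$.

There are at most $2^{kb}$ candidates for $\mathbf x'$. A candidate that violates more than a fraction $\epsilon$ of the weight satisfies the sample with probability at most $e^{-(k+1)b}$. There are at most $m$ rounds, so with probability at least $9/10$ no such candidate is ever chosen.

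In that case each round multiplies the potential by at most $1/\lambda+\epsilon\lambda^k=2^{-kt}$. The potential starts at $m$, so it ends below 1. This implies $A\mathbf x\ge\mathbf 1$, and the value of $\mathbf x$ is as claimed.

It remains to find $\mathbf x'$. Split the sample into at most $k(k+1)/\epsilon$ groups of at most $\lceil b/k\rceil$ rows each. For each $k'\le k$, form a multipartite graph with two kinds of parts.

- For each $j\in[k']$, one part consists of the $n$ choices for the $j$th column of the solution.
- For each group, one part consists of the sign matrices on its rows that have $k'$ columns and positive row sums. There are at most $2^{b+k}$ of these.

Join all vertices in different parts, except that a choice for the $j$th column is joined to a sign matrix only if it agrees with the $j$th column of that matrix. Cliques with one vertex in each part correspond to lists of $k'$ columns that satisfy the sample.

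The number of parts is bounded by a function of $k$ and $t$. So the assumed algorithm finds such a clique, by self-reduction, with its error reduced by repetition. ∎

**Corollary 16** *The following are equivalent. In each statement, $f$, $\alpha$ and $\beta$ are some computable functions, with $\alpha$ and $\beta$ nonincreasing and tending to zero.*

1. *Clique has an FPT algorithm.*
2. *An FPT algorithm finds solutions of value at most $\alpha(k)\,k^2\ln m$.*
3. *An FPT algorithm finds solutions of value at most $f(k)\,\beta(m)\ln m$.*
4. *For some representation that can be evaluated in polynomial time, an FPT algorithm finds a fitting string of length at most $\alpha(k)\,k^2(\ln m)(\log_2n)$.*

**Proof:** Assume (1). Theorem 15 with $t=1$ gives value at most $3k\ln m$, which proves (2). For (3), write its running time as $F(k,t)\,\mathrm{poly}(m,n)$, with $F$ nondecreasing and time-constructible. Let $t(m)$ be the largest $t\le\log_2m$ with $F(t,t)\le m$, or 1 if there is none. Then $t(m)\to\infty$ and $F(k,t(m))\le F(k,k)+m$. The value found is at most $2k(\log_2m)/t(m)$.

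Statement (2) implies (4), since a vote can be written with $\lceil\log_2n\rceil$ bits for each voter.

Assume (4). Given $G$ and $w$, choose $k\ge w^{Cw}$ with $\alpha(k)<w^{-Cw}$, and apply Theorem 9. Run the algorithm for its allotted time, and accept if it returns a fitting string of the promised length. This accepts with probability at least $2/3$ if $G$ has a $w$-clique, and with probability $o(1)$ otherwise. So (1) holds.

Assume (3). Apply Theorem 7 with $k=\lceil w^C\rceil$, after padding $G$ so that $f(k)\beta(N)<k^2/w^C$. Accept if the algorithm returns a feasible solution of the promised value. Again (1) follows. ∎

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Allerton*, 2008.

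[3] C. Buciluă, R. Caruana, and A. Niculescu-Mizil. Model compression. In *KDD*, 2006.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[5] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23(2), 2003.

[6] R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[8] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

[9] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

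[11] A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. arXiv:1901.10789, 2019.

[12] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

[13] V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. In *CCC*, 2024.

[14] I. M. Hair and A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

[15] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[16] J. Jackson and M. Craven. Learning sparse perceptrons. In *NIPS 8*, 1996.

[17] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

[18] Karthik C. S. and I. Livni Navon. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. In *SOSA*, 2021.

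[19] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. In *ICALP*, 2019.

[20] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *SODA*, 2020.

[21] P. M. Long. Superlinear integrality gaps for the minimum majority problem. *SIAM Journal on Discrete Mathematics*, 2021.

[22] R. C. Merkle. A digital signature based on a conventional encryption function. In *CRYPTO*, 1987.
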